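# Finite-Sample Inference for High-Dimensional Treatment Interactions on an Unknown Outcome Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a covariate interacts with treatment depends on the scale of the outcome, and the de-sparsified p-values of Jeng, Lu and Peng take that scale as known. We consider a randomized trial in which treatment shifts a latent outcome by an $s$-sparse linear function of $p$ covariates. The recorded outcome is an unknown nondecreasing function of the latent one. Given the bound $s$, we construct a rank test for one interaction coefficient that holds its level in every finite sample, with no condition on the baseline, the errors or the covariates.

For power, we assume that the latent conditional densities are bounded, and are bounded below and Lipschitz on a wide enough window. We also assume that the tested covariate is bounded and that its sign is not determined by the others. The test then detects coefficients of order $n^{-1/2}+s\log(np)/n+\omega$, where $\omega$ bounds the probability of any single outcome value in the window. This rate is minimax when it is small, $s\ge2$ and $p\ge\max(n,s^3)$. For continuous outcomes, an unknown scale and an unmodelled baseline therefore cost nothing in rate. The test is a finite enumeration and does not run in polynomial time.

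**MSC subject classifications:** Primary 62G10, 62C20; secondary 62P10.

**Keywords and phrases:** Effect modification, minimax testing, randomization inference, transformation model.

## 1. Introduction

A personalized treatment rule should rest on covariates that change the effect of treatment, and not on covariates that only predict the outcome. Regression-based methods identify the former with treatment–covariate interactions. In a randomized trial these can be estimated even when the baseline function is misspecified [17, 21]. Jeng, Lu and Peng [16] combined this robustness with the de-sparsified Lasso [22, 24] to obtain asymptotic p-values when covariates outnumber patients. They assume $o(\sqrt n/\log p)$ nonzero interactions, bounded covariates, an eigenvalue bound and a sparse precision matrix.

They also assume that the effect is additive on the recorded scale. If $Y=\exp(X_1+A+\epsilon)$, the mean treatment contrast is proportional to $e^{X_1}$, although $X_1$ has no bearing on the choice of treatment. This ambiguity is classical [9], and it matters for questionnaire scores such as the depression score analysed in [16]. Hazard and odds ratios do not remove it, because they change when a prognostic variable is omitted. High-dimensional inference for hazard ratios, as in [12], requires a correct sparse baseline model.

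This paper shows that neither the scale nor the baseline has to be known. Consider $2n$ patients with covariates $X_i\in\mathbb R^p$ and treatments $A_i\in\{0,1\}$. Put $\tilde X_i=(1,X_i^T)^T$ and assume
$$Y_i=g(U_i+A_i\beta^T\tilde X_i).\tag{1}$$
Here $g$ is unknown and nondecreasing, and the latent control outcome $U_i$ may depend on $X_i$ in any way. The rule $1\{\beta^T\tilde x>0\}$ is optimal for every increasing utility of the outcome. We test $H_0:\beta_j=0$ for a covariate $j\in\{1,\dots,p\}$.

Given a bound $s$ on the sparsity of $\beta$, randomization alone makes our test valid (Theorem 2.1). Under density and overlap conditions on the alternative, it detects $|\beta_j|$ of order
$$n^{-1/2}+s\log(np)/n+\omega,\tag{2}$$
where $\omega$ measures the coarseness of the outcome (Theorem 2.5). When $s\ge2$, $p\ge\max(n,s^3)$ and (2) is small, no valid test has a better rate (Theorem 2.6). The first two terms are those found by Cai and Guo [5] for the Gaussian linear model.

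Estimating $\beta$ well is not enough, because an error of order $\sqrt{s\log p/n}$ can far exceed (2). The usual remedy is an orthogonal score. Here that score involves the conditional density of $U$, which cannot be learned when the baseline is arbitrary, and $g$ itself need not be identified. Our main device is to choose the score one patient at a time, using only signs, so that it takes nearly the same value for all plausible nuisance parameters.

The closest work on validity is that of Ding, Feller and Miratrix [11]; see also [13]. Following Berger and Boos [2], they maximize a randomization p-value over a confidence set for the nuisance effects, on a known scale. We use the same principle, and show how to keep the maximization from spoiling the rate in high dimensions. Unknown scales have been treated in fixed dimension with a smooth baseline [8], a Gaussian copula [23], or repeated outcomes per subject [1, 4]. We know of no earlier result giving root-$n$ power in (1) with $p>n$ and an arbitrary baseline, even for an asymptotic test.

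Several ingredients are borrowed. Model (1) is a structural model of the kind used in [20]. The sign restriction in Section 2.1 goes back to Manski [18], and its use at pairs of thresholds appears in [4]. Summing such criteria over thresholds follows [7], and the resulting loss is a discrete version of the semi-dual transport objective [15]. The sequential weights are an approachability argument [3] with exponential potentials [6], related in spirit to online decorrelation [10].

## 2. Method and Theory

### 2.1. A scale-free A-learning framework

*Condition 1:* Model (1) holds with $\|\beta\|_0\le s$ for a given $s\ge1$. The $A_i$ are independent Bernoulli variables with known mean $\pi\in(0,1)$, and are independent of $(X_i,U_i)_{i\le2n}$.

Fix $0<q_1<q_2<1$ and a power of two $K$ with $2\le K\le\sqrt n$. Write $[K]=\{1,\dots,K\}$. Patients $n+1,\dots,2n$ form a pilot sample, used only to choose thresholds. Let $y_k$ be the empirical quantile of their outcomes at level $q_1+(q_2-q_1)k/(K+1)$. For $i\le n$ and $k,l\in[K]$, define
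$$Z_i(k,l)=(1-\pi)A_i\,1\{Y_i>y_l\}-\pi(1-A_i)\,1\{Y_i>y_k\}.\tag{3}$$
Suppose $g$ crosses $y_k$ at the latent value $\theta_k$. Over the randomization, $Z_i(k,l)$ has nonnegative mean if $\theta_l\le\theta_k+\beta^T\tilde X_i$, and nonpositive mean otherwise.

A *staircase* is a set $T\subset[K]^2$ that is closed under increasing $k$ and decreasing $l$. A *pattern* is a list $R=(R_1,\dots,R_n)$ of staircases of the form
$$R_i=\{(k,l):\theta_l\le\theta_k+b^T\tilde X_i\},\qquad \theta_1\le\dots\le\theta_K,\quad\|b\|_0\le s.\tag{4}$$
A pattern is *null* if it arises with $b_j=0$. There are finitely many patterns, and the null ones do not depend on the $j$th covariate.

The column and row profiles of a staircase are
$$u_T(k)=K^{-1}\#\{l:(k,l)\in T\},\qquad v_T(l)=K^{-1}\#\{k:(k,l)\in T\}.$$
Define
$$d(T,T')=\frac1K\sum_{k=1}^K\big[\{u_T(k)-u_{T'}(k)\}^2+\{v_T(k)-v_{T'}(k)\}^2\big].$$

We work at two resolutions, which avoids an extra factor $\sqrt{\log n}$ in (2). Put
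$$H=n/K+s\log(np),$$
and let $m\in\{1,2,4,\dots\}$ be the smallest power of two with $m\ge K\log n/H$. Then $m$ divides $K$, because $K\log n/H\le K$. The *grid* consists of the pairs $(k,l)$ whose entries are multiples of $m$. The *coarsening* $\bar T$ contains $(k,l)$ if and only if $T$ contains $(m\lceil k/m\rceil,m\lceil l/m\rceil)$. Let $\bar N$ be the number of distinct coarsened patterns, and put $D(R,R')=\sum_i d(\bar R_i,\bar R'_i)$.

### 2.2. Testing with unknown scale and baseline

Fix a tuning constant $\Lambda\ge16$ and put $\eta=\Lambda^{-2}$. The fit of a pattern is measured by $L=\sum_{i\le n}L_i$, where
$$L_i(R)=-(m/K)^2\sum_{\text{grid points }(k,l)\in R_i}Z_i(k,l).$$
Call $R$ *plausible* if, for every pattern $R'$,
$$L(R)-L(R')\le\eta D(R,R')+\eta^{-1}\log(2\bar N/\alpha).\tag{5}$$

Let $\kappa(r)=4r(1-r)$ and $\kappa_l=\kappa(l/(K+1))$. The score is $S=\sum_{i\le n}S_i$, where
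$$S_i(R)=\frac1K\sum_{k=1}^K a_i(k)\,\kappa_{l}\,Z_i(k,l),\qquad l=Ku_{R_i}(k)+1\{a_i(k)>0\}.\tag{6}$$
Terms with $l\in\{0,K+1\}$ are zero. Thus a positive weight is applied just outside the staircase, and a negative weight just inside it. The weights are
$$a_i(k)=\kappa_k\,\mathrm{sign}(X_{ij})\,1\{X_{ij}B_i(k)\ge0\}.\tag{7}$$
The quantity $B_i(k)$ is constructed in Section A.1 from earlier patients and from the covariates other than the $j$th. It is a weighted mean difference in column height between null patterns whose scores have drifted apart.

Raising a column changes the expected value of (3) at a rate that is unknown but has a known sign. Rule (7) therefore pulls the scores together, whatever the baseline. Since $B_i$ does not involve $X_{ij}$, a fixed share of the signal survives.

Run the construction twice, the second time with $-X_{ij}$ in place of $X_{ij}$ in (7). **Reject $H_0$ if, in at least one run, every plausible null pattern satisfies**
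$$S(R)>\{n\log(4/\alpha)/2\}^{1/2}.\tag{8}$$
In particular, reject if no null pattern is plausible. Strictly increasing transformations of the outcome leave the test unchanged.

**Theorem 2.1.** *Assume Condition 1 and $\beta_j=0$. For every choice of the tuning constants, the test rejects with probability at most $\alpha$, conditionally on $(X_i,U_i)_{i\le 2n}$.*

The next conditions are needed only for power. Let $M\ge1$ be a constant.

*Condition 2:* The pairs $(X_i,U_i)$ are i.i.d., and $U$ given $X=x$ has a density $f(\cdot\mid x)\le M$. Let $F$ be the distribution function of $U+A\beta^T\tilde X$, and let $F(w_1)=q_1$ and $F(w_2)=q_2$. For all $x$ and $a\in\{0,1\}$, the function $w\mapsto f(w-a\beta^T\tilde x\mid x)$ is at least $1/M$ and is $M$-Lipschitz on $[w_1,w_2]$.

*Condition 3:* $|X_j|\le M$. Put $t^\circ=\beta^T\tilde X-\beta_jX_j$. With probability at least $1/M$, the other covariates $X_{-j}$ are *informative*, meaning that

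(a) $|t^\circ|\le w_2-w_1-1/M$, and

(b) $P(X_j\ge1/M\mid X_{-j})\ge1/M$ and $P(X_j\le-1/M\mid X_{-j})\ge1/M$.

*Condition 4:* Every quantile of $Y$ at a level in $[q_1,q_2]$ has probability at most $\omega$.

Condition 2 fixes the units of $\beta$ up to constants. It imposes no regularity in $x$. Condition 3 can be applied after centring $X_j$ at any prespecified value.

In the next three lemmas, Conditions 1–4 hold, $\beta_j>0$, $\delta=\min(\beta_j,1)$, and $S$ refers to the first run. We take $\Lambda\ge\Lambda_0$ and $\max(K\omega,1/K)\le c_1$, where $\Lambda_0$ and $c_1$ depend only on $(\pi,q_1,q_2,M)$. Generic positive constants $c,C$ depend only on these and on $\Lambda$. "With high probability" means outside an event of probability at most $C\exp(-cn/K^2)$.

Put $\theta_k=\sup\{w:g(w)\le y_k\}$; these values are finite with high probability. Let $R^\star$ be the pattern (4) with $b=\beta$. Let $R^\circ$ be the null pattern obtained from it by setting $b_j=0$.

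**Lemma 2.2.** *With high probability, if $R$ is any plausible null pattern, then both $R'=R$ and $R'=R^\circ$ satisfy*
$$D(R',R^\star)\le CH,\qquad L(R')-L(R^\star)\le CH.\tag{9}$$

**Lemma 2.3.** *With high probability, $S(R^\circ)\ge cn\delta-CH$.*

**Lemma 2.4.** *With high probability, $S(R)\ge S(R^\circ)-CH$ for every plausible null pattern $R$.*

Together these give the main result.

**Theorem 2.5.** *Assume Conditions 1–4 and $\Lambda\ge\Lambda_0$. There are constants $C_1,C_2$, depending only on $(\pi,q_1,q_2,M,\Lambda)$, with the following property. Let $K$ be the largest power of two such that $1/K\ge C_1\{\omega+\sqrt{\log(2/\alpha)/n}\}$. If*
$$\min(|\beta_j|,1)\ge C_2\left\{\sqrt{\frac{\log(2/\alpha)}n}+\frac{s\log(np)}n+\omega\right\},\tag{10}$$
*then the test rejects with probability at least $1-\alpha$.*

To state optimality, let $\mathcal H_0$ contain all i.i.d. laws that satisfy Condition 1 with $\beta_j=0$. Let $\mathcal H_1(\delta)$ contain those that satisfy Conditions 1–4 with $|\beta_j|\ge\delta$. Let $\delta^\star$ be the infimum of the $\delta$ for which some test has both error probabilities at most $\alpha$, uniformly over $\mathcal H_0$ and $\mathcal H_1(\delta)$.

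**Theorem 2.6.** *Fix $\alpha<1/2$, $\pi$, $q_1$, $q_2$ and a sufficiently large $M$. Suppose that $s\ge2$, that $p\ge\max(n,s^3)$, and that $n^{-1/2}+s\log p/n+\omega$ is below a sufficiently small constant. Then*
$$\delta^\star\asymp\frac1{\sqrt n}+\frac{s\log p}n+\omega.$$
*The first two terms of the lower bound hold even if $g$ is known to be the identity.*

The third term is the price of placing no restriction on the null law. It implies that the root-$n$ rate requires $\omega=O(n^{-1/2})$.

### 2.3. Some examples

*Example 1: Additive and transformed linear models.* Take $U=\mu(X)+\epsilon$. When $g$ is the identity, this is the model of [16] with one added requirement: the conditional law of $\epsilon$, and not only its mean, is the same in both arms. Theorem 2.1 needs no moments and no condition on the design. Box–Cox, Tobit and accelerated failure time models correspond to other choices of $g$.

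*Example 2: Hazard and odds ratios.* Suppose a survival time has hazard $\lambda_0(t)\exp\{-\mu(X)-V-A\beta^T\tilde X\}$, where $V$ is an unobserved frailty. Then (1) holds with $U=\mu(X)+V+\log E$, where $E$ is standard exponential. Censoring at a fixed time can be absorbed into $g$. Proportional odds and ordered probit models are covered in the same way.

In these examples, suppose that $\mu$, $V$, the covariates and $\|\beta\|_1$ are bounded. Suppose also that the error is independent of $(X,V)$ and has a positive, bounded, locally Lipschitz density. Then Conditions 2 and 3(a) hold when $q_1$ and $1-q_2$ are small enough and $M$ is large enough. The function $\mu$ need only be measurable. If $\omega=0$ and Condition 3(b) holds, the test has root-$n$ power whenever $s\log(np)=O(\sqrt n)$.

### 2.4. Confidence sets and p-values

For fixed tuning constants, the rejection regions increase with $\alpha$. The infimum of the levels at which the test rejects is therefore a finite-sample p-value.

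To select covariates, test each one at level $\alpha/p$. Under the assumptions of Theorem 2.5 at that level, with probability at least $1-\alpha$ no covariate with $\beta_j=0$ is selected and every covariate satisfying Condition 3 and (10) is selected.

The vector $\beta$ is defined only up to a positive factor, so the natural estimands are ratios. To test $\beta_j=r\beta_k$, replace $X_k$ by $X_k+rX_j$ and $s$ by $s+1$. The coefficient of $X_j$ becomes $\beta_j-r\beta_k$. If $\beta_k\ne0$, the values of $r$ that are not rejected form a finite-sample confidence set for $\beta_j/\beta_k$. Theorem 2.5 bounds the chance of including a given wrong value, provided the new covariates satisfy Condition 3.

## 3. Discussion

Linearity of the other interactions enters the upper bound only through the pattern counts (12). Suppose the contrast is $\tau(X_{-j})+\beta_jX_j$, with $\tau$ in a given finite class $\mathcal T$. The same proofs then give Theorems 2.1 and 2.5 with $\log(n|\mathcal T|)$ in place of $s\log(np)$.

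The results describe what is statistically possible. The test enumerates exponentially many patterns, its constants are conservative, and we report no simulation or data analysis. The tuning that guarantees power depends on $M$ and $\omega$, although validity does not. Whether a polynomial-time test can attain (2) remains open, as do extensions to random censoring and observational studies.

## Appendix A: Appendix

### A.1. Construction of the weights

Let $d_\kappa$ be defined like $d$, with the $k$th summand multiplied by $\kappa_k$. For a real function $\phi$ of lists of staircases, put
$$\nabla_1\phi(R,R')=\phi(\bar R)-\phi(\bar R'),$$
$$\nabla_2\phi(R,R')=m\{\phi(R)-\phi(\bar R)-\phi(R')+\phi(\bar R')\}.$$
Thus $\nabla_1\phi+\nabla_2\phi/m=\phi(R)-\phi(R')$. Define the penalties
$$P_{1,i}=0,\qquad P_{2,i}(R,R')=n^{1/8}\{d_\kappa(R_i,\bar R_i)+d_\kappa(R'_i,\bar R'_i)\}.$$

Let $\mathcal E_2$ be the set of ordered pairs of null patterns, and let $\mathcal E_1$ be the set of their coarsenings. For $h=1,2$, let $\gamma_{h,i}$ be the probability distribution on $\mathcal E_h$ proportional to
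$$\exp\Big[\eta\sum_{i'<i}\big\{\nabla_hS_{i'}(R,R')-\Lambda\big(L_{i'}(R)+L_{i'}(R')+P_{h,i'}(R,R')\big)\big\}\Big].$$
Writing $u_{ik}(R)=u_{R_i}(k)$, set
$$B_i(k)=\sum_{\mathcal E_1}\gamma_{1,i}\,\nabla_1u_{ik}+\frac1m\sum_{\mathcal E_2}\gamma_{2,i}\,\nabla_2u_{ik}.$$
Together with (6) and (7), this defines the weights recursively. Note that $a_i(k)B_i(k)\ge0$.

### A.2. Proof of Theorem 2.1

We use Hoeffding's lemma [14]: if $\xi$ lies in an interval of length $b$, then $E\exp\{\lambda(\xi-E\xi)\}\le\exp(\lambda^2b^2/8)$. Applied conditionally, it gives the Azuma–Hoeffding inequality.

For a subset of $[K]^2$, let ar denote its cardinality divided by $K^2$. The area $\mathrm{ar}(T\triangle T')$ equals the mean absolute difference of the column profiles, and also that of the row profiles. Hence $\mathrm{ar}(T\triangle T')^2\le d(T,T')\le2\,\mathrm{ar}(T\triangle T')$. Every $Z_i(k,l)$ lies in $[-\pi,0]$ when $A_i=0$, and in $[0,1-\pi]$ when $A_i=1$.

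Condition on all $(X_i,U_i)$ and on the pilot sample. Only finitely many latent values $U_i$ and $U_i+\beta^T\tilde X_i$ are involved. We can therefore choose finite $\theta_1\le\dots\le\theta_K$ such that $g(w)>y_k$ if and only if $w>\theta_k$, for each of these values $w$. Let $R$ be the null pattern of $(\theta,\beta)$. The mean of $Z_i(k,l)$ is
$$\pi(1-\pi)\big[1\{U_i+\beta^T\tilde X_i>\theta_l\}-1\{U_i>\theta_k\}\big].$$
It is nonnegative on $R_i$ and nonpositive off $R_i$.

For any pattern $R'$, the variable $L_i(R)-L_i(R')$ thus has nonpositive mean. Its two possible values differ by at most $\mathrm{ar}(\bar R_i\triangle\bar R'_i)\le d(\bar R_i,\bar R'_i)^{1/2}$. Apply Hoeffding's lemma with $\lambda=8\eta$, and take a union bound over the $\bar N$ coarsenings. This shows that $R$ is plausible with probability at least $1-\alpha/2$.

In each run, $a_i$ is determined by $A_1,\dots,A_{i-1}$. A positive weight in (6) multiplies a cell outside $R_i$, and a negative weight multiplies a cell inside it. So $S_i(R)$ has nonpositive conditional mean, and its conditional range has length at most one. By the Azuma–Hoeffding inequality, $R$ satisfies (8) with probability at most $\alpha/4$ in each run. ∎

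### A.3. A preliminary lemma

We begin with four facts. Constants in this section do not depend on $\Lambda$.

*Size of $m$.* Since $H\ge n/K\ge K$, the definition of $m$ gives
$$m\le2\log n;\qquad\text{if }m>1,\text{ then }H\le\sqrt n\log n\text{ and }K\ge\sqrt n/\log n.\tag{11}$$
In particular, $m^2\le CK$.

*Counting.* There are at most $(p+1)^s$ supports to consider. For each, a pattern records which of $nK^2$ homogeneous linear inequalities in $K+s$ unknowns hold. By Sauer's lemma there are at most $(nK^2+1)^{K+s}$ possibilities. A coarsened pattern involves only $K/m+s$ unknowns. If $N$ is the number of patterns, it follows that
$$\log\bar N\le CH,\qquad\log N\le CmH.\tag{12}$$

*Thresholds.* Let $\varepsilon=(q_2-q_1)/\{8(K+1)\}$, and choose $c_1$ so that $\omega\le\varepsilon$. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the empirical distribution function of the pilot outcomes is uniformly within $\varepsilon$ of the truth, except with probability $2\exp(-2n\varepsilon^2)$. Fix a pilot sample with this property for the rest of Sections A.3–A.6.

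By Condition 4, $F(\theta_k)=P(Y\le y_k)$ is within $2\varepsilon$ of its target level. This is a quarter of the spacing between levels. Put $\theta(r)=F^{-1}(q_1+(q_2-q_1)r)$ for $r\in[0,1]$. By Condition 2, $\theta'$ is Lipschitz and lies in $[c,C]$. With $\theta_0=w_1$ and $\theta_{K+1}=w_2$, we obtain
$$c/K\le\theta_{k+1}-\theta_k\le C/K,\qquad|\theta_k-\theta(k/(K+1))|\le C/K.\tag{13}$$
Consequently both profiles of $R_i^\star$ change by at most $C/K$ per step. This gives $d(R_i^\star,\bar R_i^\star)\le Cm^2/K^2\le C/K$.

*Coarsening.* Divide $[K]^2$ into $m\times m$ blocks. Each antidiagonal of blocks contains at most one block that meets both $T$ and its complement. Hence
$$\mathrm{ar}(T\triangle\bar T)\le2m/K.\tag{14}$$

Let $E_i$ denote expectation given all covariates and the data of patients $1,\dots,i-1$. Put $t_i=\beta^T\tilde X_i$ and
$$z_i(k,l)=E_iZ_i(k,l)=\pi(1-\pi)\{P(U_i+t_i>\theta_l\mid X_i)-P(U_i>\theta_k\mid X_i)\}.$$

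**Lemma A.1.** *There are numbers $\lambda_i(k)\ge0$, determined by $X_i$, such that the following hold for all lists of staircases $R,R'$. Write $u,u',u^\star$ for the column profiles of $R_i,R'_i,R_i^\star$.*

*(a)* $E_i\{L_i(R)-L_i(R^\star)\}\ge c\,d(\bar R_i,\bar R_i^\star)-C/K$.

*(b) $E_i\{S_i(R)-S_i(R')\}$ differs from $-K^{-1}\sum_ka_i(k)\lambda_i(k)\{u(k)-u'(k)\}$ by at most*
$$\frac CK\sum_k\kappa_k\,|u(k)-u'(k)|\,\big\{|u(k)-u'(k)|+|u'(k)-u^\star(k)|\big\}+\frac CK.$$

*(c)* $E_i\{S_i(R)-S_i(R')\}^2\le C\{d_\kappa(R_i,R'_i)+K^{-2}\}$.

*(d) If $m>1$, then* $d_\kappa(R_i,\bar R_i)\le C(m/K)\{n^{-1/6}+n^{1/12}d(\bar R_i,\bar R_i^\star)^{1/2}\}$.

*Proof.* (a) The mean is $(m/K)^2\sum|z_i(k,l)|$, summed over the grid points of $R_i\triangle R_i^\star$. In one grid column these are $\nu$ consecutive points, say, on one side of the sign change of $z_i$. By (13) and Condition 2, $|z_i|$ grows by at least $cm/K$ from each point to the next. Their sum is therefore at least
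$$c(m/K)\,\nu(\nu-1)/2\ge c(m/K)(\nu^2-1)/4.$$
On the corresponding $m$ columns, the coarsened profiles differ by $\nu m/K$. Sum over grid columns, repeat the argument for rows, and use $m^2\le CK$.

(b) Fix $k$, and define on $[0,1]$
$$\varphi(r)=\kappa(r)\,\pi(1-\pi)\{P(U_i+t_i>\theta(r)\mid X_i)-P(U_i>\theta_k\mid X_i)\}.$$
Its derivative is bounded and Lipschitz, uniformly in $X_i$ and $k$. By (13), the $k$th summand of (6) has mean $a_i(k)\varphi(u(k))+O(1/K)$.

Let $r^\star$ solve $\theta(r^\star)=\theta_k+t_i$, or be the nearer endpoint if there is no solution. Then $|r^\star-u^\star(k)|\le C/K$. The function $\varphi$ vanishes at $r^\star$, is nonnegative to its left, and is nonpositive to its right. This holds at the endpoints too, since $\kappa(0)=\kappa(1)=0$. Hence $\lambda_i(k)=-\varphi'(r^\star)\ge0$. The mean value theorem and $|a_i(k)|\le\kappa_k$ give the claim.

(c) If $A_i=0$, then $Z_i(k,l)$ does not depend on $l$. The difference is then at most $4K^{-1}\sum_k\kappa_k|u(k)-u'(k)|$ in absolute value.

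If $A_i=1$, let $J=\#\{l\in[K]:y_l<Y_i\}$. The sequence $\kappa_l1\{l\le J\}$ has increments at most $4/K$, except for one jump of size $\kappa_J$. Column $k$ crosses this jump only if $(k,J)$ or $(k,J+1)$ lies in $R_i\triangle R'_i$. The additional contribution is therefore at most
$$\kappa_J\sum_{l\in\{J,J+1\}\cap[K]}|v_{R_i}(l)-v_{R'_i}(l)|.$$
It vanishes for $J=0$, and is at most $C/K$ for $J=K$. Every other value of $J$ has conditional probability at most $C/K$ and satisfies $\kappa_J\le2\kappa_{J+1}$. Square, take expectations, and apply the Cauchy–Schwarz inequality.

(d) Put $\rho=n^{-1/6}$ and $\nu=\lceil\rho K\rceil$. By (11), $\rho K\ge m$ for large $n$. For bounded $n$ the claim follows from (14).

Let $\psi$ be either profile of $R_i$, and let $\bar\psi,\bar\psi^\star$ be the corresponding profiles of $\bar R_i,\bar R_i^\star$. Monotonicity gives, for $k>m$,
$$|\psi(k)-\bar\psi(k)|\le|\bar\psi(k)-\bar\psi(k-m)|+m/K.$$
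Suppose $2\nu<k\le K-\nu$. The first term on the right is at most the absolute difference of two averages of $\bar\psi$. One is over the $\nu$ indices starting at $k$, and the other is over the $\nu$ indices ending at $k-m$. By Cauchy–Schwarz, each is within $\{d(\bar R_i,\bar R_i^\star)/\rho\}^{1/2}$ of the same average of $\bar\psi^\star$. The two averages of $\bar\psi^\star$ differ by at most $C\rho$.

For all other $k$ we have $\kappa_k\le C\rho$. Thus
$$\max_k\kappa_k|\psi(k)-\bar\psi(k)|\le C\big[\rho+\{d(\bar R_i,\bar R_i^\star)/\rho\}^{1/2}\big].$$
Multiply by $K^{-1}\sum_k|\psi(k)-\bar\psi(k)|$, which is at most $2m/K$ by (14). ∎

### A.4. Proof of Lemma 2.2

Here $\alpha$ is any level with $\log(2/\alpha)\le H$. This restriction is in force in Lemmas 2.2 and 2.4, and it is implied by the choice of $K$ in Theorem 2.5.

*Step 1: Plausible patterns are close to $R^\star$.* Given the covariates, the variables $L_i(R)-L_i(R^\star)$ are independent, and their absolute values are at most $d(\bar R_i,\bar R_i^\star)^{1/2}$. Let $c_a$ be the constant $c$ in Lemma A.1(a). By Hoeffding's lemma and (12), with probability at least $1-2e^{-H}$, every pattern satisfies
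$$\Big|L(R)-L(R^\star)-\sum_iE_i\{L_i(R)-L_i(R^\star)\}\Big|\le\frac{c_a}2D(R,R^\star)+CH.\tag{15}$$
Hence $L(R)-L(R^\star)\ge(c_a/2)D(R,R^\star)-CH$. Choose $\Lambda_0$ so that $\eta\le c_a/4$. Comparison with (5), taken at $R'=R^\star$, shows that every plausible pattern satisfies (9).

*Step 2: The pattern $R^\circ$.* A cell of $R_i^\circ\triangle R_i^\star$ satisfies $|\theta_l-\theta_k-t_i|\le M\beta_j$, so $|z_i(k,l)|\le C\delta$ there. By (13), each grid row and grid column contains at most $C(\delta K/m+1)$ such grid points. Both $d(\bar R_i^\circ,\bar R_i^\star)$ and $E_i\{L_i(R^\circ)-L_i(R^\star)\}$ are thus at most $C(\delta^2+1/K)$. By (15),
$$D(R^\circ,R^\star)\le C(n\delta^2+H),\qquad L(R^\circ)-L(R^\star)\le C(n\delta^2+H).\tag{16}$$

*Step 3: A plausible null pattern forces $n\delta^2\le CH$.* With probability at least $1-e^{-cn}$, at least $n/(2M)$ of the first $n$ patients are informative. Condition on all covariates other than the $j$th. This fixes the null patterns and leaves the $X_{ij}$ independent.

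Put $\zeta=1/(4M)$. For an informative patient, call column $k$ *central* if $\theta_k$ and $\theta_k+t_i^\circ$ both lie in $[w_1+\zeta,w_2-\zeta]$. By Condition 3(a) and (13), at least $cK$ columns are central.

Let $T_i^\pm$ be the staircases with contrasts $t_i^\circ\pm\zeta\delta$. Counting cells in the central columns and using (14), the band $\bar T_i^+\setminus\bar T_i^-$ has area at least $c\delta-Cm/K$. If $X_{ij}\ge1/M$, then $\bar R_i^\star$ contains the band. If $X_{ij}\le-1/M$, then $\bar R_i^\star$ is disjoint from it.

For a fixed null pattern, $\bar R_i$ either contains half of the band or misses half of it. By Condition 3(b), the conditional mean of $d(\bar R_i,\bar R_i^\star)$ is therefore at least $c\delta^2-C/K$. Since $e^{-x/2}\le1-x/4$ on $[0,2]$, the conditional mean of $\exp\{-D(R,R^\star)/2\}$ is at most $\exp(-cn\delta^2+CH)$.

By Markov's inequality and (12), with probability at least $1-e^{-H}$ every null pattern satisfies $D(R,R^\star)\ge cn\delta^2-CH$. If one of them is plausible, Step 1 gives $n\delta^2\le CH$. Then (16) gives (9) for $R^\circ$. ∎

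### A.5. Proof of Lemma 2.3

Let $\mathcal F_{i-1}$ be generated by all covariates other than the $j$th and by the data of patients $1,\dots,i-1$. Then $B_i$ is $\mathcal F_{i-1}$-measurable.

Consider the cell $(k,l)$ used in $S_i(R^\circ)$. If $l\le1$ or $l\ge K$, then $\kappa_l\le C/K$. Otherwise (13) gives $|\theta_l-\theta_k-t_i^\circ|\le C/K$, and so
$$z_i(k,l)=\pi(1-\pi)\{P(U_i>\theta_k-\beta_jX_{ij}\mid X_i)-P(U_i>\theta_k\mid X_i)\}+O(1/K).$$
The expression in braces has the sign of $X_{ij}$, as does $a_i(k)$ when it is nonzero. Every summand of (6) therefore has $E_i$-mean at least $-C/K$.

Now let patient $i$ be informative and let $k$ be central. Then $\kappa_k,\kappa_l\ge c$. On the event
$$\{|X_{ij}|\ge1/M,\ X_{ij}B_i(k)\ge0\},$$
Condition 2 shows that the summand has $E_i$-mean at least $c\delta-C/K$. By Condition 3(b), this event has probability at least $1/M$ given $\mathcal F_{i-1}$. Consequently
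$$E\{S_i(R^\circ)\mid\mathcal F_{i-1}\}\ge c\delta\,1\{i\text{ is informative}\}-C/K.$$
At least $n/(2M)$ patients are informative with high probability, and $|S_i|\le1$. The Azuma–Hoeffding inequality with deviation $H$ gives the claim. Its failure probability is at most $\exp(-H^2/2n)\le\exp(-n/2K^2)$. ∎

### A.6. Proof of Lemma 2.4

*Step 1: One patient.* In this step, constants do not depend on $\Lambda$. Put $m_1=1$ and $m_2=m$. For $(R,R')\in\mathcal E_h$, define $\xi_{h,i}=\xi'+\xi''$, where
$$\xi'=\nabla_hS_i,\qquad\xi''=-\Lambda\{L_i(R)+L_i(R')-2L_i(R^\star)+P_{h,i}\}.$$
Define also
$$Q=d(\bar R_i,\bar R_i^\star)+d(\bar R'_i,\bar R_i^\star)+P_{h,i},\qquad\ell_{h,i}=-\frac1K\sum_ka_i(k)\lambda_i(k)\nabla_hu_{ik}.$$
We claim that
$$E_i\xi'\le\ell_{h,i}+C(Q+m_h/K),\qquad E_i\big(\xi'^2e^{2\eta|\xi'|}\big)\le C(Q+1/K).\tag{17}$$

For $h=1$, this follows from Lemma A.1(b) and (c), the bound $|\xi'|\le2$, and $d(R_i^\star,\bar R_i^\star)\le C/K$. For $h=2$ and $m=1$, we have $\xi'=\ell_{2,i}=0$.

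For $h=2$ and $m>1$, apply Lemma A.1(b) and (c) to the pairs $(R,\bar R)$ and $(R',\bar R')$. Use $m|xy|\le m^2x^2+y^2$ for the cross term in (b). Here $|\xi'|\le4m\le8\log n$ and $\eta\le1/256$, so $m^2e^{2\eta|\xi'|}\le Cn^{1/8}$. The terms in $d_\kappa$ are thus bounded by $CP_{2,i}$. Also $n^{1/8}K^{-2}\le C/K$ by (11). This proves (17).

By (11) and (14), $P_{h,i}\le C$. Lemma A.1(a) and the deterministic bound on differences of $L_i$ now give
$$E_i\xi''\le-c\Lambda Q+C\Lambda/K,\qquad|\xi''|\le C\Lambda,\qquad\xi''^2\le C\Lambda^2Q.$$
We use the inequalities
$$e^{\eta(\xi'+\xi'')}\le\tfrac12e^{2\eta\xi'}+\tfrac12e^{2\eta\xi''},\qquad\tfrac12(e^{2\eta z}-1)\le\eta z+\eta^2z^2e^{2\eta|z|}.$$
Since $\eta\Lambda^2=1$, they yield
$$\eta^{-1}\big(E_ie^{\eta\xi_{h,i}}-1\big)\le\ell_{h,i}+(C-c\Lambda)Q+C\Lambda m_h/K.\tag{18}$$
For $\Lambda_0$ large enough, the term in $Q$ is nonpositive.

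*Step 2: All patients.* Let
$$V_{h,i}=\sum_{\mathcal E_h}\exp\Big(\eta\sum_{i'\le i}\xi_{h,i'}\Big).$$
The terms $L_{i'}(R^\star)$ are common to all pairs, so $V_{h,i}/V_{h,i-1}=\sum_{\mathcal E_h}\gamma_{h,i}e^{\eta\xi_{h,i}}$. The sign rule (7) gives
$$\sum_{\mathcal E_1}\gamma_{1,i}\ell_{1,i}+\frac1m\sum_{\mathcal E_2}\gamma_{2,i}\ell_{2,i}=-\frac1K\sum_k\lambda_i(k)a_i(k)B_i(k)\le0.\tag{19}$$
Put $V_i=V_{1,i}^{1/2}V_{2,i}^{1/(2m)}$. The weighted arithmetic–geometric mean inequality gives
$$x^{1/2}y^{1/(2m)}\le1+\frac{x-1}2+\frac{y-1}{2m}.$$
Together with (18) and (19), this shows that $E_iV_i\le(1+C/K)V_{i-1}$.

By (12), $V_0\le\bar NN^{1/m}\le e^{CH}$. Markov's inequality now gives $\log V_n\le CH$ with probability at least $1-e^{-H}$.

*Step 3: Conclusion.* For any null pattern $R$, keep only the pair $(R^\circ,R)$ in $V_{2,n}$ and its coarsening in $V_{1,n}$. Since $L(\bar R)=L(R)$, we obtain
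$$S(R^\circ)-S(R)\le CH+\Lambda\Big(1+\frac1m\Big)\{L(R^\circ)+L(R)-2L(R^\star)\}+\frac\Lambda m\sum_iP_{2,i}(R^\circ,R).$$
If $R$ is plausible, the middle term is at most $CH$ by Lemma 2.2. The last term vanishes if $m=1$. Otherwise, Lemma A.1(d), the Cauchy–Schwarz inequality, (9) and (11) bound it by
$$Cn^{1/8}\frac nK\Big\{n^{-1/6}+n^{1/12}(H/n)^{1/2}\Big\}\le C\frac nK\,n^{-1/24}\sqrt{\log n}\le CH.\qquad∎$$

### A.7. Proof of Theorem 2.5

By symmetry we may assume $\beta_j>0$. Take $C_1$ large enough that $K\omega\le c_1$, $K\le\sqrt n$ and $\log(2/\alpha)\le n/K^2$, and that the exceptional events have total probability at most $\alpha$. Maximality of $K$ and (10) give $\delta\ge cC_2H/n$. In particular, $1/K\le c_1$ when $C_2$ is large, so the lemmas apply.

If no null pattern is plausible, the test rejects. Otherwise, Lemmas 2.3 and 2.4 give $S(R)\ge cn\delta-CH$ for every plausible null pattern. The critical value in (8) is at most $n/K\le H$. It is therefore exceeded when $C_2$ is large. ∎

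### A.8. Proof of Theorem 2.6

The upper bound follows from Theorems 2.1 and 2.5, since $p\ge n$. For the lower bound, it suffices to bring an alternative within total variation distance less than $1-2\alpha$ of a mixture of null laws.

In all three alternatives below, $X_j$ is uniform on $\{-1,1\}$, $X_{-j}$ and $U$ are standard normal, and these variables are independent. The contrast is bounded by a small constant. Conditions 2 and 3 then hold for large $M$. Let $P_\delta$ denote the law in which $g$ is the identity and the contrast is $\delta X_j$.

*The term $n^{-1/2}$.* For $2n$ patients, the Kullback–Leibler divergence between $P_\delta$ and $P_0$ is at most $n\delta^2$. Apply Pinsker's inequality with $\delta=cn^{-1/2}$.

*The term $s\log p/n$.* We adapt the mixture argument of [5]. Let $v\in\mathbb R^{p-1}$ equal $s^{-1/2}$ on a uniformly random set of $s$ coordinates, and zero elsewhere. For $0<\rho^2\le1/2$, put
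$$\sigma^2=1+\rho^2/4,\qquad\tau=\rho/\sigma^2,\qquad\delta=\tau\rho.$$
Define a null law as follows. The pair $(U,\xi)$ is centred normal and independent of $X_j$, with variances $1$ and $\sigma^2$ and covariance $-\rho/2$. Set $v^TX_{-j}=\rho X_j+\xi$, and let the component of $X_{-j}$ orthogonal to $v$ be independent standard normal. Take $Y=U+A\tau v^TX_{-j}$.

The residual $W=Y-A\delta X_j=U+A\tau\xi$ has variance one in both arms. Its covariance with $\xi$ is $(2A-1)\rho/2$. Thus $(X_j,A,Y)$ has the same law as under $P_\delta$. Given this triple,
$$X_{-j}\sim N(\rho Gv,I),\qquad G=X_j+(2A-1)W/2.$$

Under $P_\delta$, the product of the one-patient likelihood ratios for $v$ and $v'$ has mean $E\exp(\rho^2G^2v^Tv')$. Since $G^2\le2+W^2/2$, this is at most $\exp(3\rho^2v^Tv')$.

The overlap $s\,v^Tv'$ of two independent supports is hypergeometric. Its moment generating function is bounded by that of the binomial law with parameters $s$ and $s/(p-1)$ [14, Theorem 4]. Take $\rho^2=\epsilon s\log p/(6n)$ with $\epsilon\le1/6$. The $\chi^2$ divergence of the mixture from $P_\delta$, for $2n$ patients, satisfies
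$$1+\chi^2\le\exp\Big\{\frac{s^2}{p-1}(p^\epsilon-1)\Big\}\le\exp\{2p^{-1/3}(p^\epsilon-1)\}\le e^{C\epsilon}.$$
A small $\epsilon$ gives $\delta^\star\ge cs\log p/n$.

*The term $\omega$.* For $\omega>0$, take $g(w)=\omega\lceil w/\omega\rceil$ and the contrast $\omega/2+\omega X_j/2$. The latent density is at most one, so Condition 4 holds. Treatment raises the outcome by $\omega$ if $X_j=1$, and leaves it unchanged otherwise.

Put $U'=g(U)-\omega/4$ if $X_j=1$, and $U'=g(U)-3\omega/4$ otherwise. Then $g(U'+A\omega/2)$ equals the observed outcome in both arms. The same law therefore belongs to $\mathcal H_0$, and $\delta^\star\ge\omega/2$. ∎

## References

[1] Abrevaya, J. (1999). Leapfrog estimation of a fixed-effects model with unknown transformation of the dependent variable. *Journal of Econometrics 93*, 203–228.

[2] Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association 89*, 1012–1016.

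[3] Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics 6*, 1–8.

[4] Botosaru, I. and C. Muris (2017). Binarization for panel models with fixed effects. Working paper.

[5] Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics 45*, 615–646.

[6] Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[7] Chen, S. (2010). An integrated maximum score estimator for a generalized censored quantile regression model. *Journal of Econometrics 155*, 90–98.

[8] Chiappori, P.-A., I. Komunjer, and D. Kristensen (2015). Nonparametric identification and estimation of transformation models. *Journal of Econometrics 188*, 22–39.

[9] Cox, D. R. (1984). Interaction. *International Statistical Review 52*, 1–24.

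[10] Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

[11] Ding, P., A. Feller, and L. Miratrix (2016). Randomization inference for treatment effect variation. *Journal of the Royal Statistical Society, Series B 78*, 655–671.

[12] Fang, E. X., Y. Ning, and H. Liu (2017). Testing and confidence intervals for high dimensional proportional hazards models. *Journal of the Royal Statistical Society, Series B 79*, 1415–1437.

[13] Guo, W., J. Lee, and P. Toulis (2025). ML-assisted randomization tests for detecting treatment effects in A/B experiments. arXiv:2501.07722.

[14] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

[15] Hütter, J.-C. and P. Rigollet (2021). Minimax estimation of smooth optimal transport maps. *The Annals of Statistics 49*, 1166–1194.

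[16] Jeng, X. J., W. Lu, and H. Peng (2018). High-dimensional inference for personalized treatment decision. *Electronic Journal of Statistics 12*, 2074–2089.

[17] Lu, W., H. H. Zhang, and D. Zeng (2013). Variable selection for optimal treatment decision. *Statistical Methods in Medical Research 22*, 493–504.

[18] Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica 55*, 357–362.

[19] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability 18*, 1269–1283.

[20] Robins, J. M. and A. A. Tsiatis (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics: Theory and Methods 20*, 2609–2631.

[21] Tian, L., A. A. Alizadeh, A. J. Gentles, and R. Tibshirani (2014). A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association 109*, 1517–1532.

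[22] van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics 42*, 1166–1202.

[23] Wuethrich, L. and T. Hothorn (2026). Joint estimation of marginal and heterogeneous treatment effects. arXiv:2605.23691.

[24] Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*, 217–242.
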